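# Multiple testing with quantum permutation p-values: finite-sample FDR control at optimal query cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential permutation tests for $M$ hypotheses can be combined with the Benjamini–Hochberg (BH) procedure at a cost of order $M\log M$ resampled statistics. We determine the cost when the comparison of a resampled statistic with the observed one can be evaluated on an ideal quantum computer.

We first construct an anytime-valid quantum p-value that has exactly the law of the limiting permutation p-value divided by an independent weight of mean one, capped at one. With it, BH controls the false discovery rate (FDR) under positive regression dependence (PRDS), and the expected cost per hypothesis is bounded independently of $M$.

We then allow evaluations in superposition over the hypotheses. For fixed $\varepsilon>0$, we give a procedure that controls the FDR at level $\alpha$ under PRDS. It retains each discovery that BH makes on the limiting p-values at level $(1-\varepsilon)\alpha$ with probability at least $1-\varepsilon$. Its expected total cost is $O\big(\sqrt{(Mm/\alpha)\log(eM/m)}\big)$, where $m\ge1$ bounds the number of such discoveries at level $\alpha$. For fixed $\alpha$ and $m=o(M)$, this is a vanishing number of evaluations per hypothesis. For $\alpha\le1/8$ and $\varepsilon\le 1/4$ we prove a matching lower bound, including the logarithm, for all procedures that see the data only through these comparisons.

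## 1 Introduction

A Monte Carlo permutation test compares an observed statistic $Y_0$ with resampled statistics $Y_1,\dots,Y_B$ and counts the *losses* $Y_b\ge Y_0$. Its p-value is at least $1/(B+1)$. With $M$ hypotheses, individual levels can be as small as $\alpha/M$, so a fixed choice of $B$ leads to about $M^2/\alpha$ evaluations.

Fischer, Barry and Ramdas [12] reduced this to order $(M/\alpha)\log M$. They apply BH [5] to anytime-valid versions [13] of the Besag–Clifford (BC) p-value [7]. They also prove finite-sample FDR control when the limiting permutation p-values are strongly PRDS and the hypotheses are resampled independently.

How far can this cost be lowered for an arbitrary statistic? A classical procedure based on losses must examine a constant fraction of the hypotheses, so at most a logarithm remains to be gained in $M$. We show that quantum computation removes this barrier, and we find the optimal order of the cost.

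The related work falls into three groups.

1. Classical adaptive methods stop resampling early. Besides [12], these include the algorithm of Gandy and Hahn [14], the bandit algorithm of Zhang, Zou and Tse [24] with cost $\tilde O(M\sqrt B)$, and the procedure of Gao, Hu and Zhao [15] with cost $O(M\log^2M)$.
2. Importance sampling [17], multilevel splitting [16] and pooling across hypotheses [3] use more than the losses of uniform resamples. Their gains depend on the structure of the statistics.
3. Quantum amplitude estimation gives a quadratic gain for estimating one probability [9, 21]. The closest result for many probabilities is the best-arm algorithm of Wang, You, Li and Childs [23]. It builds on variable-time search [2] and is optimal up to polylogarithmic factors.

The third group does not by itself give FDR control. The output probabilities of quantum search oscillate in the unknown p-values, whereas FDR proofs under PRDS need monotonicity. Moreover, a small estimation error can change the BH rejection set entirely. Making all errors negligible costs extra logarithmic factors, which hide the true order of the problem.

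**Our contributions.**

1. We construct an anytime-valid quantum p-value with an explicit exact law. It reaches level $t$ in $O(1/\sqrt t)$ expected evaluations (Theorem 2.2).
2. With this p-value, BH controls the FDR under weak PRDS. For every data set it uses at most $12h/\sqrt\alpha$ expected evaluations per hypothesis, where $h$ is a precision parameter (Theorem 3.1).
3. Our main result is a procedure with FDR control under weak PRDS and nearly the power of BH on the limiting p-values. For $m$ ideal discoveries and fixed power tolerance, its cost has order
$$\Phi(m):=\sqrt{\frac{Mm}{\alpha}\log\frac{eM}{m}}$$
(Theorem 4.1).
4. For $\alpha\le1/8$, the order $\Phi(m)$ cannot be improved by any procedure based on losses (Theorem 5.1).

We count evaluations only, and we assume exact quantum gates.

**Paper outline.** Section 2 introduces the model and the p-value, and Section 3 applies it to multiple testing. Section 4 gives the sublinear procedure and Section 5 the lower bound. All proofs are in Appendix A.

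## 2 Anytime-valid quantum permutation p-values

Resamples are generated from a seed $\xi$ that is uniform on a finite set $\Xi$, such as a set of permutations. The data determine the *loss table* $x$ and the *limiting p-values* $p=(p_1,\dots,p_M)$:
$$x_i(\xi)=\mathbf 1\{Y^i(\xi)\ge Y_0^i\},\qquad p_i=\frac1{|\Xi|}\sum_{\xi\in\Xi}x_i(\xi).$$
Let $I_0$ index the true hypotheses. We assume that $\mathbb P(p_i\le s)\le s$ for all $s$ and $i\in I_0$, as holds for permutation and randomization tests.

A classical evaluation reads one entry of $x$. A *quantum evaluation* applies the unitary map
$$O_x|i,\xi\rangle=(-1)^{x_i(\xi)}|i,\xi\rangle,$$
possibly controlled by another register. It can be built from a constant number of reversible computations of the statistic, given coherent access to the data.

A procedure interleaves evaluations with data-independent unitaries and measurements, and may stop adaptively. Its state is a unit vector, and a measurement selects one of several orthogonal subspaces with probability equal to the squared norm of the projection. Two states at Euclidean distance $\eta$ therefore give outcome laws within total variation distance $\eta$.

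In this section we consider one hypothesis and write $p$ for its limiting p-value. The following lemma removes the oscillations of quantum search exactly.

**Lemma 2.1.** *For every $t>0$ there is a routine, the coin at level $t$, that shows heads with probability exactly $t/(p+t)$. It uses at most $3/(2\sqrt t)$ evaluations in expectation.*

A *clock* flips coins at the levels $1,U_1,U_1U_2,\dots$, where the $U_k$ are independent and uniform on $(0,1)$. It stops at its first tails.

**The quantum p-value.** Fix $h\in\mathbb N$. Run $2h$ independent clocks and carry out their flips in decreasing order of level. Let $P$ be the level at which the $h$-th tails occurs, with $P=0$ if it never occurs. Until then, report the level of the next flip. Tails thus play the role that losses play for the BC p-value.

**Theorem 2.2.** *Let $W=\Gamma_h/\Gamma_{h+1}'$ be a ratio of independent standard gamma variables with shapes $h$ and $h+1$. Then $\mathbb EW=1$, and $\operatorname{Var}W=2/(h-1)$ for $h\ge2$.*

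1. *Given the data, $P$ has the law of $\min(1,p/W)$.*
2. *The reported values are nonincreasing and form a valid p-value at every random time.*
3. *Given the data, the expected cost of deciding whether $P\le t$ is at most*
$$3h\left(1+\min\{\pi/\sqrt p,\ 2/\sqrt t\}\right).$$

*Under the null hypothesis, the expected cost of running to completion is less than $22h$.*

**Example.** At the level $5\cdot10^{-8}$, the anytime-valid BC p-value with $h=10$ needs about $2\cdot10^8$ evaluations to reject. The quantum p-value with $h=21$ has comparable relative noise and needs fewer than $5.7\cdot10^5$ in expectation.

## 3 Multiple testing with quantum p-values

Run the construction separately for each hypothesis. By Theorem 2.2 we may write $P_i=\min(1,p_i/W_i)$, with i.i.d. weights that are independent of the data.

Every multiple testing procedure that is valid under arbitrary dependence can be applied to these p-values. For instance, Bonferroni costs less than $22h$ expected evaluations per true hypothesis and at most $3h(1+2\sqrt{M/\alpha})$ per false one.

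For a rejection set $R$, let $\mathrm{FDR}=\mathbb E[|R\cap I_0|/(|R|\vee1)]$. BH rejects the $k$ smallest p-values, where $k$ is the largest number such that at least $k$ p-values are at most $\alpha k/M$. We write $\mathrm{BH}_\alpha(p)$ for its rejection set on the limiting p-values and call its elements the *ideal discoveries*.

**Property (weak PRDS [6, 8]).** For every $i\in I_0$ and every increasing set $D\subseteq[0,1]^M$, the function $s\mapsto\mathbb P(p\in D\mid p_i\le s)$ is nondecreasing.

To compute BH on $P_1,\dots,P_M$, we lower a common level $t$ from $1$ and carry out all flips as their levels are passed. A hypothesis is *active* until its $h$-th tails. We stop when $t\le\alpha A(t)/M$, where $A(t)$ is the number of active hypotheses, and reject those that are active. We also stop if none is active. This is the analogue of the stopping rule in [12].

**Theorem 3.1.** *This procedure makes the same rejections as BH on $P_1,\dots,P_M$. If $p$ is weakly PRDS, then $\mathrm{FDR}\le\alpha|I_0|/M$. For every loss table, the expected number of evaluations is at most $12hM/\sqrt\alpha$.*

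The FDR bound holds because the Monte Carlo noise acts as an independent weight of mean one, as in Ignatiadis, Wang and Ramdas [18]. The logarithm of [12] disappears because its harmonic sum is replaced by a convergent integral.

## 4 FDR control with fewer evaluations than hypotheses

So far, each evaluation concerned a single hypothesis. We now also use superpositions over the hypotheses.

**Theorem 4.1.** *Let $\alpha,\varepsilon\in(0,1)$. Algorithm 1 below has the following properties.*

1. *If $p$ is weakly PRDS, then $\mathrm{FDR}\le\alpha|I_0|/M$. Under arbitrary dependence, $\mathrm{FDR}\le\alpha\sum_{k=1}^M1/k$.*
2. *For every loss table, each hypothesis in $\mathrm{BH}_{(1-\varepsilon)\alpha}(p)$ is rejected with probability at least $1-\varepsilon$.*
3. *For every loss table, the expected number of evaluations is at most $C_\varepsilon\Phi(m)$, where $m=|\mathrm{BH}_\alpha(p)|\vee1$.*

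*The constant $C_\varepsilon$ depends only on $\varepsilon$ and is bounded by a polynomial in $1/\varepsilon$. The algorithm does not need to know $m$.*

### 4.1 Sampling hypotheses with small p-values

For a level $t$, put
$$y_i=\frac{t}{p_i+t},\qquad \psi(z)=\mathbb P(W\ge z),\qquad a(y)=\mathbb P\big(\mathrm{Bin}(2h,y)\ge h+1\big).$$
The proof of Theorem 2.2 shows that $a(y_i)=\psi(p_i/t)$. For large $h$, this is a smooth version of $\mathbf 1\{p_i\le t\}$.

**Lemma 4.2.** *Let $S\subseteq\{1,\dots,M\}$ and $t,A,B,\eta>0$. There is a routine $\mathrm{Sample}(S,t,A,B,\eta)$ with output in $S\cup\{0\}$ that uses*
$$\left\lceil16h^2\eta^{-2}\sqrt{A/(Bt)}\right\rceil$$
*evaluations and has the following property. Suppose that $\sum_{i\in S}y_i\le A$ and $\sum_{i\in S}y_i^2\le B$. Put $b_i=a(y_i)/\sqrt{8B}$ and $\varphi=\sum_{i\in S}b_i^2$. Then $\varphi\le1/2$, and the output law is within total variation distance $\eta$ of the law that gives each $i\in S$ probability $4b_i^2/(1+\varphi)^2$.*

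The routine serves two purposes. Its nonzero outputs locate small p-values, and their frequency estimates
$$F(t)=\sum_{i=1}^M\psi(p_i/t)^2,$$
a smoothed count of the p-values below $t$.

### 4.2 The procedure

Set
$$\delta=\varepsilon/10,\qquad q=1+\delta,\qquad h=\lceil3\delta^{-5}\rceil,\qquad\omega=\delta^4/1200.$$
For each integer $j\ge0$ with $Mq^{-j}\ge1/4$, define
$$r_j=Mq^{-j},\qquad t_j=\frac{\alpha r_j}{q^3M},\qquad L_j=\log\frac{eM}{r_j},\qquad\sigma_j=(4r_j)^{-1/16}.$$
Here $r_j$ is a target number of rejections and $t_j$ is the corresponding level.

**Algorithm 1.**

1. *Choose the level.* Draw $\vartheta$ uniformly from $[q^2,q^3]$. For $j=0,1,\dots$ do the following.
   - With $\eta_j=\omega\sigma_j/320$, make $\lceil\eta_j^{-2}\log(8r_j/\omega)\rceil$ runs of $\mathrm{Sample}(\{1,\dots,M\},t_j,5r_jL_j,10r_j,\eta_j)$.
   - Let $f$ be the frequency of nonzero outputs, capped at $8/9$. Solve $4\varphi/(1+\varphi)^2=f$ for $\varphi\in[0,1/2]$ and set $\hat F_j=80r_j\varphi$.
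   - If $\hat F_j\ge\vartheta r_j$, go to Step 2 with this $j$.

   If no $j$ qualifies, reject nothing.
2. *Search.* Assign the hypotheses independently and uniformly to $\lceil r_j\rceil$ groups. Let $B=64\delta^{-3}$. For each group $S$, make $\lceil10B\log(2\delta^{-3})\rceil$ runs of $\mathrm{Sample}(S,q^2t_j,BL_j,B,1/(10B))$. The nonzero outputs are the *candidates*.
3. *Confirm.* For each distinct candidate $i$, run one fresh quantum p-value and confirm $i$ if $P_i\le q^2t_j$.
4. *Report.* If at least $r_j$ hypotheses are confirmed, reject them. Otherwise reject nothing.

The FDR proof uses no property of Step 2. It needs only that Step 1 is close to a monotone rule. The random threshold $\vartheta$ achieves this, in the manner of randomized rounding in replicable algorithms [19]. We estimate more precisely at the large levels, where sampling is cheap. The errors are then summable over all levels without an extra logarithm in the cost.

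## 5 A matching lower bound

The lower bound needs only a weak form of power. Consider the following requirements on a procedure that accesses the data through $O_x$.

- **(V)** It controls the FDR at level $\alpha$ for every law of the loss table under which the null p-values are valid and $p$ is weakly PRDS.
- **(P)** On every loss table, it rejects each hypothesis with $p_i\le\alpha/(2M)$ with probability at least $3/4$.

Algorithm 1 satisfies both when $\varepsilon\le1/4$.

**Theorem 5.1.** *There are absolute constants $c,C,M_0>0$ with the following property. Let $\alpha\le1/8$, $M\ge M_0$, $|\Xi|\ge2M/\alpha$ and $1\le r\le M$. There is a random loss table with $\mathbb E|\mathrm{BH}_\alpha(p)|\le Cr$ on which every procedure satisfying (V) and (P) uses at least $c\,\Phi(r)$ expected evaluations. A classical procedure uses at least $cM$.*

*If (V) is required only under independence, the same holds for a table with independent rows, with $\Phi(r)$ replaced by $\sqrt{Mr\log(eM/r)}$.*

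The function $\Phi$ is increasing and concave on $(0,M]$. Hence Algorithm 1 uses $O(\Phi(r))$ expected evaluations on the first of these tables, and its dependence on $M$, $m$ and $\alpha$ is optimal.

The table in the second statement is an ordinary one. It has about $r$ very strong signals among independent nulls with exchangeable statistics. The logarithm is thus caused by the nulls themselves, whose p-values occupy every scale between $r/M$ and $1$.

## 6 Conclusion

Quantum evaluation changes Monte Carlo multiple testing in three ways.

1. A single anytime-valid test reaches level $t$ at cost $O(1/\sqrt t)$, with an exactly known noise law.
2. BH has a bounded expected cost per hypothesis and keeps its FDR guarantee under weak PRDS.
3. For fixed $\alpha\le1/8$ and $\varepsilon\le1/4$, the optimal total cost for $m$ ideal discoveries has order $\sqrt{Mm\log(eM/m)}$.

These results concern query cost on an ideal machine. Algorithm 1 needs coherent access to the data of all hypotheses, and we have not counted the cost of providing it. Its constant $C_\varepsilon$ is large, and the optimal dependence on $\varepsilon$ remains open. The procedure of Section 3 has small explicit constants and accesses one hypothesis at a time.

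## References

1. A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.
2. A. Ambainis. Quantum search with variable times. *Theory Comput. Syst.*, 2010.
3. R. F. Barber and R. J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465.
4. A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
5. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *J. R. Stat. Soc. B*, 1995.
6. Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 2001.
7. J. Besag and P. Clifford. Sequential Monte Carlo p-values. *Biometrika*, 1991.
8. G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.*, 2008.
9. G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
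10. H. Dale, D. Jennings and T. Rudolph. Provable quantum advantage in randomness processing. *Nat. Commun.*, 2015.
11. C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
12. L. Fischer, T. Barry and A. Ramdas. Multiple testing with anytime-valid Monte Carlo p-values. arXiv:2404.15586.
13. L. Fischer and A. Ramdas. Sequential Monte Carlo testing by betting. *J. R. Stat. Soc. B*, 2025.
14. A. Gandy and G. Hahn. MMCTest: a safe algorithm for implementing multiple Monte Carlo tests. arXiv:1209.3963.
15. Z. Gao, W. Hu and Q. Zhao. A constructive approach to selective risk control. arXiv:2401.16651.
16. N. Golikov, V. Sukhov, G. Korotkevich and A. Sergushichev. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853.
17. M. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 2012.
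18. N. Ignatiadis, R. Wang and A. Ramdas. E-values as unnormalized weights in multiple testing. *Biometrika*, 2024.
19. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
20. T. Lee, R. Mittal, B. Reichardt, R. Špalek and M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
21. A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
22. G. Pólya. Remarks on characteristic functions. *Proc. Berkeley Symp.*, 1949.
23. D. Wang, X. You, T. Li and A. Childs. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.
24. M. Zhang, J. Zou and D. Tse. Adaptive Monte Carlo multiple testing via multi-armed bandits. *ICML*, 2019.

## Appendix A: Omitted proofs

We use two results of Blanchard and Roquain [8], which go back to [6].

- **(F1)** Let $p$ be weakly PRDS and $i\in I_0$. If $g\ge0$ is nonincreasing in each coordinate and $c>0$, then $\mathbb E[\mathbf 1\{p_i\le cg(p)\}/g(p)]\le c$. The ratio is read as zero when $g(p)=0$.
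- **(F2)** If the $P_i$, $i\in I_0$, are valid p-values and $P_i\le\alpha|R|/M$ for all $i\in R$, then $\mathrm{FDR}\le\alpha\sum_{k\le M}1/k$.

### Proof of Lemma 2.1

The routine is a quantum Bernoulli factory (compare [10]). It mixes the Fejér kernels of amplitude estimation [9], following the idea of Pólya's criterion [22].

Write $p=\sin^2\theta$, and let $\chi$ be the uniform superposition over the seeds. The Grover operator $G=(2\chi\chi^*-I)O_x$ rotates by $2\theta$ the plane spanned by the loss and non-loss parts of $\chi$. Thus $\chi$ lies in the span of eigenvectors with eigenvalues $e^{\pm2\mathrm i\theta}$. This also holds for $p\in\{0,1\}$.

Choose $\gamma\in(0,1)$ with $(1-\gamma)^2=4\gamma t$, and draw $n\ge1$ with probability proportional to $n^2\gamma^n$. With $n-1$ controlled evaluations, prepare $n^{-1/2}\sum_{k=0}^{n-1}|k\rangle\otimes G^k\chi$. Measure whether the first register is in its uniform superposition, and report heads if it is. Given $n$, this has probability
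$$\Big\|\frac1n\sum_{k=0}^{n-1}G^k\chi\Big\|^2=\frac{\sin^2n\theta}{n^2\sin^2\theta},$$
read as $1$ when $\theta=0$. Summing geometric series gives
$$\sum_{n\ge1}\gamma^n\frac{\sin^2n\theta}{\sin^2\theta}=\frac{\gamma(1+\gamma)}{(1-\gamma)\{(1-\gamma)^2+4\gamma p\}},\qquad\sum_{n\ge1}n^2\gamma^n=\frac{\gamma(1+\gamma)}{(1-\gamma)^3}.$$
The probability of heads is the ratio of these sums, which is $t/(t+p)$. Finally,
$$\mathbb E(n-1)=\frac{2\gamma(2+\gamma)}{1-\gamma^2}=\frac1{\sqrt t}\Big(\sqrt\gamma+\frac{\sqrt\gamma}{1+\gamma}\Big)\le\frac3{2\sqrt t}.\qquad\square$$

### Proof of Theorem 2.2

The levels of a clock below $1$ form a Poisson process of intensity $ds/s$. Let $Z$ be the level of its first tails. By thinning, for $0<t<1$,
$$\mathbb P(Z\le t)=\frac1{1+p}\exp\Big(-\int_t^1\frac p{p+s}\frac{ds}s\Big)=\frac t{p+t}.$$
So $Z$ has the law of $\min\{1,pU/(1-U)\}$ with $U$ uniform.

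The p-value is the $(h+1)$-th smallest of $2h$ independent copies of $Z$. The corresponding uniform order statistic $U'$ is $\mathrm{Beta}(h+1,h)$, and $(1-U')/U'$ has the law of $W$. This proves part 1. It also gives
$$\psi(p/t)=\mathbb P\{U'\le t/(p+t)\}=a\big(t/(p+t)\big).$$
The gamma moments give $\mathbb EW=1$ and $\mathbb EW^2=(h+1)/(h-1)$.

Under the null hypothesis, $\mathbb P(P\le s)=\mathbb P(p\le sW)\le s\,\mathbb EW=s$ for $s<1$. The reported values are nonincreasing and never below $P$, which proves part 2.

A clock is still running at level $s<1$ with probability $s/(p+s)$. Its flips above level $t$ therefore have expected cost at most
$$\frac32\Big(1+\int_t^1\frac{ds}{\sqrt s\,(p+s)}\Big)\le\frac32\Big(1+\min\Big\{\frac\pi{\sqrt p},\frac2{\sqrt t}\Big\}\Big).$$
Multiplying by $2h$ proves part 3. Under the null hypothesis $\mathbb Ep^{-1/2}\le2$, and $3(1+2\pi)<22$. $\square$

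### Proof of Theorem 3.1

For $t<1$ we have $A(t)=\#\{i:P_i\le t\}$. The largest $t$ with $t\le\alpha A(t)/M$ is the BH threshold, which proves the first claim.

For fixed weights, $|R|$ is nonincreasing in $p$, and $i\in R$ implies $p_i\le W_i\alpha|R|/M$. By (F1), each $i\in I_0$ contributes at most $\alpha\,\mathbb EW_i/M=\alpha/M$ to the FDR.

The flips at level $1$ cost at most $3hM$ in expectation. Until the procedure stops, $A(s)\le\min(M,Ms/\alpha)$. Given the past, flips occur with intensity at most $2hA(s)\,ds/s$, and each has expected cost at most $3/(2\sqrt s)$. The expected total is thus at most
$$3hM+3hM\int_0^1\min(1,s/\alpha)\,s^{-3/2}ds=3hM\Big(\frac4{\sqrt\alpha}-1\Big).\qquad\square$$

### Proof of Lemma 4.2

We construct a solution of the state-conversion adversary bound [20] and turn it into an algorithm by the method of Belovs and Yolcu [4]. Both steps are given in full.

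Markov's inequality gives $a(y)\le2y$, so $\varphi\le1/2$ under the assumptions.

*The target state.* Let $\mathcal H$ have orthonormal basis $e_0,(e_i)_{i\in S}$. For any table $x$, put $D=1+\varphi$ and
$$\tau=\frac1D\Big((1-\varphi)e_0+2\sum_{i\in S}b_ie_i\Big).$$
This is a unit vector, and measuring it gives the desired law. Let primes refer to a second table $x'$. Then
$$1-\langle\tau,\tau'\rangle=\frac{2\|b-b'\|^2}{DD'}=\frac1{4BDD'}\sum_{i\in S}\{a(y_i)-a(y_i')\}^2.\tag{1}$$

*A factorization.* The polynomial
$$\Pi(y,y')=\frac{\{a(y)-a(y')\}^2}{y'-y}$$
is antisymmetric and has degree less than $4h$ in $y$. It is bounded by $2h$ on $[0,1]^2$, since $0\le a\le1$ and $a$ is $2h$-Lipschitz. Expand it in the Chebyshev polynomials of $2y-1$. Each coefficient is then bounded by $4h$. Hence $\Pi(y,y')=\langle g(y),\tilde g(y')\rangle$ with vectors in $\mathbb R^{4h}$ satisfying $\|g\|^2\le4h$ and $\|\tilde g\|^2\le64h^3$.

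Define
$$\ell_i=|\Xi|^{-1/2}\sum_\xi x_i(\xi)|i,\xi\rangle,\qquad\bar\ell_i=|\Xi|^{-1/2}\sum_\xi\{1-x_i(\xi)\}|i,\xi\rangle.$$
With $\lambda^2=h\sqrt{t/(AB)}$, set
$$u=\frac\lambda{tD}\sum_{i\in S}y_i\,\ell_i\otimes g(y_i),\qquad v=\frac1{4B\lambda D}\sum_{i\in S}y_i\,\bar\ell_i\otimes\tilde g(y_i).$$
Call the space containing these vectors $\mathcal L$. We have the two identities
$$\langle\ell_i,\bar\ell_i'\rangle-\langle\bar\ell_i,\ell_i'\rangle=p_i-p_i',\qquad\frac{y_iy_i'(p_i-p_i')}t=y_i'-y_i.$$
Together with the antisymmetry of $\Pi$ and (1), they give
$$\langle u,v'\rangle+\langle v,u'\rangle=1-\langle\tau,\tau'\rangle.\tag{2}$$

Let $w=(u+v)/\sqrt2$. Then $O_xw=(v-u)/\sqrt2$, and (2) becomes
$$1+\langle O_xw,O_{x'}w'\rangle=\langle\tau,\tau'\rangle+\langle w,w'\rangle.$$
The families $e_0\oplus O_xw$ and $\tau\oplus w$, indexed by all tables, thus have the same Gram matrix. So there is a unitary $\mathcal U$ on $\mathcal H\oplus\mathcal L$, independent of $x$, with
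$$\mathcal U(e_0\oplus O_xw)=\tau\oplus w\quad\text{for every }x.$$

Now suppose the assumptions of the lemma hold. Since $p_iy_i\le t$, we have $\|u\|^2\le4h\lambda^2A/t$ and $\|v\|^2\le4h^3/(B\lambda^2)$. As $u$ and $v$ are orthogonal,
$$\|w\|^2\le4h^2\sqrt{A/(Bt)}.$$

*The routine.* Let $K$ be the stated number of evaluations, and work in $\mathcal H^{\oplus K}\oplus\mathcal L$. In round $k$, apply $O_x$ to $\mathcal L$, and then apply $\mathcal U$ to the sum of $\mathcal L$ and the $k$-th copy of $\mathcal H$. The $K$ rounds map
$$K^{-1/2}(e_0,\dots,e_0,w)\longmapsto K^{-1/2}(\tau,\dots,\tau,w).$$
We start instead from the data-independent state $K^{-1/2}(e_0,\dots,e_0,0)$. By unitarity, the final state is within $2\|w\|/\sqrt K\le\eta$ of $K^{-1/2}(\tau,\dots,\tau,0)$. Measure it, and report $i$ if a copy of $e_i$ with $i\in S$ is found, and $0$ otherwise. $\square$

### Proof of Theorem 4.1

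Below, $C$ denotes quantities bounded by a polynomial in $1/\delta$. Let $N(s)=\#\{i:p_i\le s\}$.

Since $\delta\le0.1$, we have $\operatorname{Var}W\le0.7\delta^5$. Chebyshev's inequality and the bound $z\le q\delta^{-2}(z-1)^2$ for $z>q$ give
$$\psi(1/q)\ge1-\delta^3,\qquad\mathbb E[W\mathbf 1\{W>q\}]\le\delta^3.\tag{3}$$
Also $\sigma_j\le1$ and $1-q^{-1/16}\ge\delta/20$, so
$$\sum_{l\le j}\sigma_l\le20\sigma_j/\delta.\tag{4}$$

**Regular levels.** Call $j$ *regular* if $F(t_l)\le2r_l$ for all $l<j$. This is a property of $p$ alone.

Let $j$ be regular. By (3), $N(t_{l+1})\le2F(t_l)\le4qr_{l+1}$ for $l<j$. Moreover $N\le M=r_0$. Interpolating between the levels and using $4q^2\le5$, we obtain
$$N(t_jz)\le\min\{M,\ 5r_j\max(1,z)\}\qquad(z\ge0).\tag{5}$$
For $y_i=t_j/(p_i+t_j)$, it follows that
$$\sum_iy_i=\int_0^\infty\frac{N(t_jz)}{(1+z)^2}dz\le5r_jL_j,\qquad\sum_iy_i^2=\int_0^\infty\frac{2N(t_jz)}{(1+z)^3}dz\le10r_j.\tag{6}$$
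For the first bound, split the integral at $1+z=M/r_j$.

Thus Lemma 4.2 applies in Step 1, with $\varphi=F(t_j)/(80r_j)$. By Hoeffding's inequality, $f$ is within $2\eta_j$ of $4\varphi/(1+\varphi)^2$ except with probability at most $\omega/(4r_j)$. This function of $\varphi$ has derivative at least $1/2$ on $[0,1/2]$. Hence, for regular $j$,
$$\mathbb P\big(|\hat F_j-F(t_j)|>\omega\sigma_jr_j\ \big|\ x\big)\le\frac\omega{4r_j}\le\omega\sigma_j.\tag{7}$$
For the analysis, we may suppose that all the $\hat F_j$ are generated in advance, independently of $\vartheta$.

**FDR control.** Let $\hat J$ be the level chosen in Step 1, and let $J^*$ be the first $j$ with $F(t_j)\ge\vartheta r_j$. Either is $\infty$ if no level qualifies, and we put $r_\infty=0$. For fixed $\vartheta$, the number $r_{J^*}$ is a nonincreasing function of $p$.

At a regular level $l$, the two stopping criteria can disagree only if the error event in (7) occurs or $|\vartheta-F(t_l)/r_l|\le\omega\sigma_l$. This has probability at most $3\omega\sigma_l/\delta$. If $\hat J=j\ne J^*$, they disagree at $\min(\hat J,J^*)\le j$. That level is regular, because it is at most $J^*$ and $\vartheta\le2$. By (4),
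$$\mathbb P(\hat J=j\mid x)\le\mathbb P(J^*=j\mid p)+\Delta_j,\qquad\Delta_j:=\frac{60\omega\sigma_j}{\delta^2},\qquad\sum_j\Delta_j\le\delta.\tag{8}$$
The numbers $\Delta_j$ do not depend on the data.

If $i\in R$ and $\hat J=j$, then $|R|\ge r_j$ and a fresh p-value satisfies $P_i\le q^2t_j=\alpha r_j/(qM)$. For $i\in I_0$, (8) therefore gives
$$\mathbb E\frac{\mathbf 1\{i\in R\}}{|R|\vee1}\le\mathbb E\frac{\mathbf 1\{p_i\le W\alpha r_{J^*}/(qM)\}}{r_{J^*}}+\sum_j\frac{\Delta_j}{r_j}\,\mathbb P\Big(p_i\le\frac{W\alpha r_j}{qM}\Big),$$
where $W$ is independent of $(p,\vartheta)$. Conditioning on $(W,\vartheta)$ and applying (F1) bounds the first term by $\alpha/(qM)$. Validity of $p_i$ bounds the second by $\delta\alpha/(qM)$. Their sum is $\alpha/M$, which proves the claim under PRDS.

Every rejected $i$ satisfies $P_i\le\alpha|R|/M$, where we may imagine fresh p-values to be drawn for the non-candidates as well. The claim under arbitrary dependence follows from (F2).

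**Power.** Fix $x$. Let $E$ be the event that the error in (7) occurs at no regular level. By (4), $\mathbb P(E^c)\le\delta$. On $E$, Step 1 never reaches an irregular level, since it stops no later than the first $l$ with $F(t_l)>2r_l$.

Suppose that $\mathrm{BH}_{(1-\varepsilon)\alpha}(p)$ has $k\ge1$ elements, one of which is $i$. Choose $l$ with $k/q^5\le r_l\le k/q^4$. Since $1-\varepsilon\le q^{-9}$, these $k$ p-values are at most $t_l/q$. By (3),
$$F(t_l)\ge q^4(1-\delta^3)^2r_l\ge(q^3+\omega)r_l.$$
On $E$ we thus have $\hat J\le l$, and so $p_i\le t_{\hat J}$.

Condition on $E$ and $\hat J=j$, and let $H=\{i':p_{i'}\le qt_j\}$. Then $i\in H$. By (3) and (5), the hypotheses outside $H$ contribute at most
$$\mathbb E[N(t_jW)\mathbf 1\{W>q\}]\le5\delta^3r_j$$
to $F(t_j)$. Therefore
$$|H|\ge(q^2-\omega-5\delta^3)r_j\ge qr_j.\tag{9}$$

Fix a member of $H$. At the search level $q^2t_j$, the two sums in (6) are at most $7r_jL_j$ and $15r_j$. The other members of its group thus contribute at most $7L_j$ and $15$ in expectation, and it contributes at most $1$ to each sum. By Markov's inequality, the group satisfies the assumptions of Lemma 4.2 with probability at least $1-\delta^3/2$. In that case each run returns this member with probability at least
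$$\frac{16}9\cdot\frac{(1-\delta^3)^2}{8B}-\frac1{10B}\ge\frac1{10B}.$$
So it becomes a candidate with probability at least $1-\delta^3$. By (3), it is found and confirmed with probability at least $1-2\delta^3$.

By Markov's inequality, more than a fraction $\delta/q$ of $H$ remains unconfirmed with probability at most $2q\delta^2\le\delta$. Otherwise at least $|H|/q\ge r_j$ hypotheses are confirmed, by (9), and Step 4 rejects them. Altogether,
$$\mathbb P(i\notin R\mid x)\le\delta+\delta+2\delta^3\le\varepsilon.$$

**Cost.** In Step 1, level $j$ costs at most
$$C\sigma_j^{-4}\log(8r_j)\sqrt{L_j/t_j}\le Cr_j^{-1/4}\log(8r_j)\,\Phi(1).$$
The $r_j$ form a geometric sequence bounded below by $1/4$, so Step 1 costs at most $C\Phi(1)$ in total. Given $\hat J=j$, Lemma 4.2 and Theorem 2.2 bound the expected cost of Steps 2 and 3 by
$$C\lceil r_j\rceil\sqrt{L_j/t_j}\le C\Phi(r_j).$$

The definition of BH gives $N(s)\le m+Ms/\alpha$ for all $s\ge0$. Hence
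$$F(t_j)\le\mathbb EN(t_jW)\le m+r_j.$$
All levels with $r_j>m/\delta$ are therefore regular and satisfy $F(t_j)\le qr_j<(q^2-\omega)r_j$. By (7), such a level is chosen with probability at most $\omega/(4r_j)$. Together these levels contribute at most $C\sum_j\Phi(r_j)/r_j\le C\Phi(1)$ to the expected cost.

At every other level, $\Phi(r_j)\le\delta^{-1/2}\Phi(m)$. Since $\Phi(1)\le\Phi(m)$, the claim follows. $\square$

### Proof of Theorem 5.1

We use the hybrid and adversary methods [11, 1], with weights spread evenly over the scales of the null p-values.

Take $M_0=10^5$. Replacing $r$ by $\min(r,10^{-5}M)$ changes $\Phi(r)$ by at most a constant factor. So we may assume that $\rho:=r/M\le10^{-5}$. Let $\beta=8\alpha$ for the first statement and $\beta=1$ for the second.

**The table.** Fix a seed $\xi_0$, which plays the role of the identity permutation. A row *with parameter $u$* has a loss at $\xi_0$ and independent $\mathrm{Bernoulli}(u)$ entries elsewhere.

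Under the law $\mu$, the rows are independent. Each is a *signal* with $u=0$ with probability $\rho$. Otherwise it is a null with $u$ uniform on $[0,\beta]$. Signals have $p_i=1/|\Xi|\le\alpha/(2M)$. Their number $S$ satisfies $\mathbb ES=r$ and $\mathbb ES^2\le2r^2$.

Fix the set of signals and consider the following mixture. With probability $\beta$, all null parameters are i.i.d. uniform on $[0,\beta]$. Otherwise they are i.i.d. uniform on $[\beta,1]$. Each null parameter is then marginally uniform, so each null $p_i$ is uniform on $\{1/|\Xi|,\dots,1\}$.

The binomial family has monotone likelihood ratio, so the probability of the second component given $p_i=s$ is nondecreasing in $s$. The other null p-values are conditionally independent given the component, and stochastically larger under the second. Hence $\mathbb P(p\in D\mid p_i=s)$ is nondecreasing in $s$ for increasing $D$, which implies weak PRDS. For $\beta=1$ the rows are independent. In both cases, (V) shows that the false discovery proportion satisfies
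$$\mathbb E_\mu[\mathrm{FDP}]\le\alpha/\beta\le1/8.\tag{10}$$

Under $\mu$, a null has $\mathbb P(p_i\le s)\le s/\beta$. If $|\mathrm{BH}_\alpha(p)|=k>2S$, then at least $k/2$ null p-values are at most $\alpha k/M$. Their number is binomial with mean at most $k/8$, so this has probability at most $(e/4)^{k/2}$. Thus
$$\mathbb E_\mu|\mathrm{BH}_\alpha(p)|\le2r+\sum_kk(e/4)^{k/2}\le Cr.$$

**Truncation.** Let $Q$ be the expected cost under $\mu$, which we may assume finite. Modify the procedure so that it aborts and rejects nothing if it would use more than $K=\lfloor100Q\rfloor$ evaluations or reject more than $1000r$ hypotheses. By (10), it aborts with probability at most
$$0.01+\mathbb P(S>100r)+\mathbb P(\mathrm{FDP}\ge0.9)\le0.16.$$
By (P) and the Cauchy–Schwarz inequality, it still rejects at least $(3/4-\sqrt{0.32})\,r\ge r/6$ signals in expectation.

Let $\pi_i(u)$ be the probability that it rejects $i$ when row $i$ has parameter $u$ and the other rows follow $\mu$. The last bound and the cap on rejections give
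$$\frac1M\sum_i\pi_i(0)\ge\frac16,\qquad\frac1M\sum_i\int_0^\beta\pi_i(u)\,du\le2000\rho\beta.$$
Put $u_0=24000\rho\beta$ and $\Lambda=\log(\beta/u_0)$. Then $\Lambda\ge1$ and $\Lambda\ge c\log(eM/r)$. Let $\nu$ be the probability measure with density $1/(u\Lambda)$ on $[u_0,\beta]$. This density is at most $1/u_0$, so
$$\frac1M\sum_i\Big(\pi_i(0)-\int\pi_i\,d\nu\Big)\ge\frac1{12}.\tag{11}$$

**The progress of one evaluation.** By deferring measurements, we may assume that the modified procedure makes exactly $K$ controlled evaluations and is in a pure state $\Psi_k(x)$ after $k$ of them.

For each $i$, draw a pair $(x,x')$ as follows. The rows other than $i$ are common to both and follow $\mu$. Row $i$ is a signal in $x$, and has parameter $u\sim\nu$ in $x'$. Define
$$D_k=\sum_i\mathbb E\|\Psi_k(x)-\Psi_k(x')\|^2.$$
Then $D_0=0$. Rejection probabilities differ by at most the distance between the final states, so (11) and Jensen's inequality give $D_K\ge M/144$.

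Data-independent unitaries do not change these distances. Consider the states $\Psi(x)$ just before one evaluation. Let $m_i(u)$ be the expected squared norm of the part of $\Psi$ that queries row $i$, when that row has parameter $u$ and the others follow $\mu$. Averaging under $\mu$ gives
$$\sum_im_i(0)\le\frac1\rho,\qquad\sum_i\int_0^\beta m_i(u)\,du\le2\beta.\tag{12}$$

Let $\Pi$ project onto the queries at which $x$ and $x'$ differ. Since $O_xO_{x'}=I-2\Pi$, the evaluation increases the squared distance by at most $4\|\Pi\Psi(x)\|\,\|\Pi\Psi(x')\|$. Given $u$, each position of row $i$ differs with probability at most $u$, independently of $x$. Hence
$$\mathbb E[\|\Pi\Psi(x)\|^2\mid u]\le u\,m_i(0),\qquad\mathbb E[\|\Pi\Psi(x')\|^2\mid u]\le m_i(u).$$
Two applications of the Cauchy–Schwarz inequality and (12) now give
$$D_{k+1}-D_k\le\frac4\Lambda\sum_i\int_{u_0}^\beta\sqrt{\frac{m_i(0)}u}\sqrt{m_i(u)}\,du\le\frac4\Lambda\sqrt{\frac\Lambda\rho}\sqrt{2\beta}.$$
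Therefore
$$100Q\ge K\ge\frac1{576}\sqrt{\frac{Mr\Lambda}{2\beta}},$$
which proves both quantum bounds.

For a classical procedure, the runs on $x$ and $x'$ agree until row $i$ is first read. The probability that it is ever read does not depend on that row, and these probabilities sum to at most $K$. By (11), $K\ge M/12$. $\square$
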